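# Proper Learning Beyond the PAC Framework: A Continuum of Universal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study realizable universal learning when the learner must be *proper*, that is, must return a member of the concept class. Without this requirement the optimal rate is always $e^{-n}$, $1/n$ or arbitrarily slow. We show that this trichotomy fails for proper learners, and we determine what replaces it on countable domains. First, every regular rate between $1/n$ and $\log n/n$ is the optimal proper rate of some binary class of VC dimension one. Second, with finitely many labels, every nontrivial class has an exponential proper rate, lies in this band, or requires arbitrarily slow rates, and we characterize the three cases. Third, for countably many labels and every regular rate $R(n)\ge 1/n$, proper learnability at rate $R$ is equivalent to the absence of an infinite *Helly-Littlestone tree*. With infinitely many labels, properness can slow a $1/n$ rate down by any amount. Our learners build on the method of Kalavasis, Velegkas and Karbasi (NeurIPS '22), which turns a winning strategy in a Gale-Stewart game into a partial concept class of bounded complexity.

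## 1 Introduction

A learning algorithm is often required to return a model of a prescribed form. Such an algorithm is called proper, and empirical risk minimization (ERM) is the standard example. A basic question is how much accuracy this requirement costs.

**Proper PAC Learning.** In the worst case over distributions, properness can cost a logarithmic factor for binary classes. Bousquet, Hanneke, Moran and Zhivotovskiy [BHMZ20] traced this loss to the failure of a Helly property. With unboundedly many labels, some learnable classes have no proper learner at all [DS14].

**Distribution-Dependent Rates.** The hard distributions in these results change with the sample size, so they do not describe a single learning curve. Universal learning [BHM+21] fixes the distribution and lets the sample grow. In this model only three optimal rates exist: exponential, linear and arbitrarily slow. This holds for binary labels [BHM+21], for finitely many labels [KVK22] and for countably many labels [HMZ23, Pab26]. The optimal learners in these works are improper. Hanneke and Xu [HX24] analyzed the *worst* ERM for each binary class and found exactly four rates, the additional one being $\log n/n$.

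**Observation 1.** *The best proper learner lies between the best unrestricted learner and the worst ERM, and both of these have finitely many possible rates. Is the same true of the best proper learner? Which property of the class determines its rate?*

To our knowledge, these questions were open even for binary classes on $\mathbb N$. We answer the first in the negative, and we answer the second for countable domains.

### 1.1 The Proper Learning Problem

Throughout, the domain $\mathcal X$ and the label set $\mathcal Y$ are countable, $\mathcal Z=\mathcal X\times\mathcal Y$, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is nonempty. Appendix A discusses the assumption on $\mathcal X$. A function $h$ *errs* on $(x,y)$ if $h(x)\ne y$. It *realizes* a set of examples if it errs on none of them. We write $\mathrm{er}_P(h)$ for the probability that $h$ errs on an example drawn from $P$. The distribution $P$ is *realizable* if $\inf_{h\in\mathcal H}\mathrm{er}_P(h)=0$.

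A *proper learner* $A$ maps each finite sample to a possibly random element of $\mathcal H$. Its learning curve is
$$L_n(A,P)=\mathbf E\big[\mathrm{er}_P(A(S))\big],\qquad S\sim P^n .$$

**Definition 1** (after [BHM+21]). Let $R(n)\to0$.

- $\mathcal H$ is **properly learnable at rate $R$** if there is a proper $A$ such that, for every realizable $P$, some $C,c>0$ satisfy $L_n(A,P)\le C R(\lceil cn\rceil)$ for all $n$.
- $\mathcal H$ is **not properly learnable faster than $R$** if for every proper $A$ there are a realizable $P$ and $C,c>0$ with $L_n(A,P)\ge CR(\lceil cn\rceil)$ for infinitely many $n$.

If both hold, $R$ is the **optimal proper rate**. If the second holds for every $R\to0$, proper learning **requires arbitrarily slow rates**.

A **gauge** is a nondecreasing function $\varphi:\mathbb N\to[1,\infty)$ such that $\varphi(n)/n$ is nonincreasing and tends to $0$. By a regular rate we mean a rate of the form $\varphi(n)/n$. A gauge satisfies $\varphi(qn)\le q\varphi(n)$ for integers $q\ge1$. For regular rates, the constant $c$ above can be absorbed into $C$.

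### 1.2 Proper Universal Learning: Our Results

Our first result shows that no finite list of rates describes proper learning.

**Theorem 1.** *Let $\varphi$ be an unbounded gauge with $\varphi(n)\le1+\ln n$. There is a binary class of VC dimension one whose optimal rate is $1/n$ and whose optimal proper rate is $\varphi(n)/n$.*

For instance, $\sqrt{\log n}/n$ and $\log\log n/n$ are optimal proper rates. To describe the rate of a general class, we introduce a complexity measure. For $v\in\mathcal Z^n$, let $v_{-i}$ denote $v$ with its $i$-th entry deleted.

**Definition 2.** A **block** of length $n$ is a probability distribution $\pi$ on $\mathcal Z^n$ with finite support and rational weights. Its **Helly density** is
$$\Delta(\pi)=\sum_{i=1}^n\ \sum_{s\in\mathcal Z^{n-1}}\ \min_{h\in\mathcal H}\ \pi\{v:\ v_{-i}=s,\ h\text{ errs on }v_i\}.$$

Think of the tuples that agree outside coordinate $i$ as an edge. Each edge is charged the least weight that must be discarded before one concept can realize the remaining $i$-th entries. If $\pi$ is uniform on realizable labelings of fixed points $x_1,\dots,x_n$, then $\Delta(\pi)$ is the usual one-inclusion density. The new feature is that the *point* may also vary along an edge. An edge can thus consist of examples at distinct points that no single concept realizes, which is an obstacle only for a proper learner.

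**Definition 3.** A **block tree** is an infinite rooted tree in which each node $u$ carries a block $\pi_u$, of length $n_u$, and has one child for each tuple in the support of $\pi_u$. Let $\sigma_u$ be the set of examples in the tuples on the path from the root to $u$. We require each $\sigma_u$ to be realized by some concept in $\mathcal H$. The root is at level $1$. A block tree is called:

- an **infinite multiclass Littlestone tree** if every block is uniform on a pair $\{(x,y^0),(x,y^1)\}$ with $y^0\ne y^1$;
- an **infinite Natarajan-Littlestone (NL) tree** if every block at level $t$ is uniform on a product of $t$ such pairs;
- an **infinite $\varphi$-Helly-Littlestone tree** if every node $u$ at level $t$ satisfies $\Delta(\pi_u)\ge t\,\varphi(n_u)$.

The first two are the trees of [KVK22] in our notation. Let $\overline{\mathcal H}$ be the set of functions that agree, on each finite subset of $\mathcal X$, with some member of $\mathcal H$. Call $f$ **approximable** if
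$$\inf_\mu\ \sup_{x\in\mathcal X}\ \mu\{h:h(x)\ne f(x)\}=0,$$
where $\mu$ ranges over probability distributions on $\mathcal H$.

**Theorem 2.** *Let $\mathcal Y$ be finite and $|\mathcal H|>|\mathcal Y|$. Exactly one of the following cases occurs.*

1. *$\mathcal H$ has no infinite multiclass Littlestone tree, and every $f\in\overline{\mathcal H}$ is approximable. Then the optimal proper rate is $e^{-n}$.*
2. *The first condition fails, and $\mathcal H$ has no infinite NL tree. Then a deterministic ERM learns $\mathcal H$ at rate $(1+\ln n)/n$, and $\mathcal H$ is not properly learnable faster than $1/n$.*
3. *$\mathcal H$ has an infinite NL tree. Then proper learning requires arbitrarily slow rates.*

Our main characterization locates a class inside the middle band, with no logarithmic gap. It also allows infinitely many labels.

**Theorem 3.** *For every gauge $\varphi$, the class $\mathcal H$ is properly learnable at rate $\varphi(n)/n$ if and only if it has no infinite $\varphi$-Helly-Littlestone tree.*

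Taking $\varphi\equiv1$ characterizes proper learnability at a linear rate. When $\mathcal Y$ is infinite, the band has no upper end.

**Theorem 4.** *Let $\varphi$ be any unbounded gauge. There is a class with countably many labels that is properly learnable at rate $\varphi(n)/n$, but not at rate $\psi(n)/n$ for any gauge $\psi=o(\varphi)$. There is also such a class for which proper learning requires arbitrarily slow rates. Each of these classes has an improper learner with expected error at most $1/(n+1)$.*

The proofs also characterize proper PAC learnability in our setting.

**Corollary 5.** *Let $\Delta_n$ be the supremum of $\Delta(\pi)$ over blocks of length $n$ each of whose tuples is realized by $\mathcal H$. For $n\ge2$,*
$$\frac{\Delta_n}{4n}\ \le\ \inf_{A\text{ proper}}\ \sup_{P\text{ realizable}}L_n(A,P)\ \le\ \frac{\Delta_{n+1}+1}{n+1}.$$

### 1.3 Preliminaries and Related Work

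#### 1.3.1 Preliminaries

**Gale-Stewart Games.** Consider an infinite two-player game of perfect information in which every win of one designated player is decided after finitely many rounds. Then one of the two players has a winning strategy [GS53].

**Partial Concepts.** Call $\sigma\subseteq\mathcal Z$ *consistent* if each of its finite subsets is realized by $\mathcal H$. Let $\mathcal C$ be the family of consistent sets. These sets are graphs of partial concepts in the sense of [AHHM21]. When we compare a tuple with a set, we identify the tuple with its set of entries.

A distribution $P$ is realizable exactly when $\mathrm{supp}(P)\in\mathcal C$. Indeed, an unrealized finite subset of the support bounds the error of every concept away from zero. Conversely, finite subsets of the support carry mass arbitrarily close to one.

A family $\mathcal D\subseteq\mathcal C$ is **closed** if a set belongs to $\mathcal D$ exactly when all its finite subsets do. A closed family contains all subsets of its members. We fix an enumeration of $\mathcal Z$ and let $\mathrm{ht}(v)$ be the largest index of an entry of the tuple $v$.

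#### 1.3.2 Related Work

Schuurmans [Sch97] studied the boundary between exponential and linear learning curves for special classes. The general theory, including its use of games and of pattern avoidance, is due to [BHM+21]. Kalavasis, Velegkas and Karbasi [KVK22] let the adversary propose the candidate labels as part of its move. They read the learner's winning strategy as a partial concept class of finite Natarajan dimension, on which the one-inclusion algorithm can be run. This is our starting point. Later work treats agnostic classification [HM26] and regression [AHK+24], where the absolute loss gives infinitely many rates. The closest results to ours are those of [HX24] on the worst ERM.

One-inclusion density was developed in [HLW94, RBR09, DS14, ADD+24] for improper learning. Lemmas 3 and 4 below are proper analogues of those arguments. On general domains, proper multiclass learnability can be independent of ZFC [ADD+25], so a statement like Corollary 5 needs some restriction. Mixtures of concepts are used for proper online learning in [HLM21, CM26].

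We borrow several further ideas. Lemma 1 is a locking-sequence argument [BB75], and Lemma 2 is identification by enumeration [Gol67]. Truncation at the largest observed index is the device used for countable domains in [BHM+19]. The building blocks of Section 5 come from the coupon-collector bound of [BHMZ20] and the Cantor classes of [DSBS15, DS14].

### 1.4 Summary of Technical Contributions

The learner of [KVK22] leaves the class at two points. Its one-inclusion predictor treats each test point separately, and it aggregates predictors by a majority vote. We replace the first step with a minimax strategy that commits to a concept before seeing the test point. Helly density is the dual quantity of this minimax problem. We replace the second step with a choice among countably many partial concept classes, one for each position of the game.

The continuum of rates has a separate source. We add countably many concepts to a hard class. As targets they are easy to identify, so they do not make learning harder. As outputs they let a proper learner imitate an improper one, with an accuracy that we can tune.

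### 1.5 Future Directions

Our upper bounds use the countability of $\mathcal X$. Appendix A shows that Theorem 3 fails without it when $\mathcal Y$ is infinite. We do not know whether Theorems 2 and 3 extend to measurable classes with finitely many labels on Polish domains. The learners in Theorem 3 and in the first case of Theorem 2 are randomized, and we do not characterize the exact deterministic rates. Theorem 1 does hold for deterministic learners (Remark 1). It would also be interesting to estimate Helly density, up to constants, by a shattering-type dimension.

## 2 Technical Overview & Proof Sketches

For the upper bound of Theorem 3, the adversary of our game proposes a dense block and the learner picks one of its tuples. At each position, a winning strategy thus marks one forbidden tuple in every dense block. The consistent sets that avoid all marked tuples form a partial concept class that supports no dense block. These classes cover $\mathcal C$, which leads to the following algorithm.

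> **Algorithm 1: Proper Universal Learning**
>
> 1. List the partial concept classes $\mathcal C_1,\mathcal C_2,\dots$ defined by the winning strategy (Lemma 1).
> 2. Find the first $\mathcal C_j$ that contains the sample $S$ (Lemma 2).
> 3. Solve the finite leave-one-out game for $\mathcal C_j$ on the first $\mathrm{ht}(S)$ elements of $\mathcal Z$, and draw a concept from the optimal strategy (Lemma 3).

For the lower bounds, we mix a small amount of a random tuple from a block into an arbitrary distribution. At a suitable sample size $N$, this forces error $\Delta(\pi)/(4N)$. A block tree makes such perturbations available densely, and the Baire category theorem gives one distribution that is hard infinitely often.

For Theorem 1, the concepts are the maximal paths in a tree whose internal nodes have $M$ internal children and $b$ leaves. A proper learner that has reached a node must continue its path. Choosing an internal child costs about $\ln M/n$, by coupon collection. Choosing a random leaf costs at most $1/b$. We let $M$ and $b$ grow with the depth so that the smaller of the two costs follows $\varphi(n)/n$.

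## 3 Helly-Littlestone Trees: The Proof of Theorem 3

### 3.1 From the Game to Partial Concept Classes

**Lemma 1.** *Let $\mathcal B_1,\mathcal B_2,\dots$ be sets of blocks. Suppose that no block tree has its level-$t$ blocks in $\mathcal B_t$ for every $t$. Then $\mathcal C$ is a union of countably many closed families $\mathcal C_j$ with the following property. For each $j$ there is $t_j$ such that every block in $\mathcal B_{t_j}$ has a tuple in its support that is not in $\mathcal C_j$.*

*Proof.* Consider the following game. In round $t$, the adversary plays $\pi_t\in\mathcal B_t$ and the learner picks $v^t\in\mathrm{supp}(\pi_t)$. The learner wins once the adversary has no move or no concept realizes $v^1\cup\dots\cup v^t$. A winning strategy for the adversary would be a block tree of the excluded kind. By [GS53], the learner has a winning strategy.

A *position* is a finite sequence $p=(\pi_1,\dots,\pi_{t-1})$ of adversary moves. There are countably many blocks, and hence countably many positions. Let $g_p(\pi)$ be the reply of the strategy to $\pi\in\mathcal B_t$ at position $p$, and put
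$$\mathcal C_p=\{\sigma\in\mathcal C:\ g_p(\pi)\not\subseteq\sigma\text{ for all }\pi\in\mathcal B_t\}.$$
This family is closed, since it is defined by forbidding finite subsets. Also, $g_p(\pi)\notin\mathcal C_p$ for every $\pi\in\mathcal B_t$, which is the stated property.

Suppose that some $\sigma\in\mathcal C$ lies in no $\mathcal C_p$. Then at every position the adversary has a move whose reply is contained in $\sigma$. Playing such moves gives an infinite play with all replies inside $\sigma$. Since $\sigma$ is consistent, the learner never wins this play, a contradiction. ∎

**Lemma 2.** *Let $\mathcal C_1,\mathcal C_2,\dots$ be closed families with union $\mathcal C$, and let $A_1,A_2,\dots$ be proper learners. Let $A$ run $A_j$ for the least $j$ such that the sample belongs to $\mathcal C_j$. For every realizable $P$ there are $j$ and $C,c>0$ such that $\mathrm{supp}(P)\in\mathcal C_j$ and*
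$$L_n(A,P)\le L_n(A_j,P)+Ce^{-cn}\quad\text{for all }n.$$

*Proof.* Take the least $j$ with $\mathrm{supp}(P)\in\mathcal C_j$. For each $i<j$, choose a finite subset of $\mathrm{supp}(P)$ that is not in $\mathcal C_i$, and let $\tau$ be the union of these subsets. The sample belongs to $\mathcal C_j$ almost surely. If it contains $\tau$, it belongs to no earlier family. It fails to contain $\tau$ with probability at most $\sum_{z\in\tau}(1-P(z))^n$. ∎

### 3.2 A Proper One-Inclusion Algorithm

**Lemma 3.** *Let $\mathcal D$ be a closed family and $D\ge0$. Suppose that $\Delta(\pi)\le D$ for every block of length $n+1$ whose tuples all belong to $\mathcal D$. Then some proper learner $A$ satisfies $L_n(A,P)\le(D+1)/(n+1)$ whenever $\mathrm{supp}(P)\in\mathcal D$.*

*Proof.* For $M\ge1$, let $V_M$ be the finite set of $v\in\mathcal Z^{n+1}$ with $v\in\mathcal D$ and $\mathrm{ht}(v)\le M$. When $V_M\ne\emptyset$, consider the following zero-sum game. The maximizer chooses $v\in V_M$. The minimizer chooses a table of concepts $h_{i,s}\in\mathcal H$, indexed by $i\le n+1$ and by $s\in\mathcal Z^n$ with $\mathrm{ht}(s)\le M$. The payoff is
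$$\#\{i:\ h_{i,v_{-i}}\text{ errs on }v_i\}.$$
Concepts have only finitely many error patterns on the first $M$ examples, so this is a finite game.

Against a mixed strategy $\pi$ of the maximizer, each entry of the table can be optimized separately. The best response therefore has value $\Delta(\pi)$. This value is at most $D$ for rational $\pi$, and by continuity for all $\pi$. The minimax theorem now gives distributions $\mu^M_{i,s}$ on $\mathcal H$ such that
$$\sum_{i=1}^{n+1}\mu^M_{i,v_{-i}}\{h:h\text{ errs on }v_i\}\le D\qquad\text{for all }v\in V_M.\tag{1}$$

On a sample $s\in\mathcal D$, the learner picks $i\in\{1,\dots,n+1\}$ uniformly and outputs $h\sim\mu^{\mathrm{ht}(s)}_{i,s}$. If $v\sim P^{n+1}$, each pair $(v_{-i},v_i)$ is distributed as a sample together with an independent test example. Hence
$$L_n(A,P)=\frac1{n+1}\,\mathbf E_v\sum_{i=1}^{n+1}\mu^{\mathrm{ht}(v_{-i})}_{i,v_{-i}}\{h:h\text{ errs on }v_i\}.$$
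Almost surely $v\in V_{\mathrm{ht}(v)}$. Moreover, $\mathrm{ht}(v_{-i})=\mathrm{ht}(v)$ for all but at most one $i$. By (1), the sum is at most $D+1$. ∎

### 3.3 Lower Bounds from Block Trees

**Lemma 4.** *Let $A$ be a proper learner, $P$ a distribution on $\mathcal Z$, and $\pi$ a block of length $n$. Let $q\ge1$ be an integer with $N:=qn\ge2$. For $v\in\mathrm{supp}(\pi)$ put*
$$P_v=\Big(1-\frac1q\Big)P+\frac1N\sum_{i=1}^n\delta_{v_i}.$$
*Then $L_N(A,P_v)\ge\Delta(\pi)/(4N)$ for some $v\in\mathrm{supp}(\pi)$.*

*Proof.* Generate each training example by first choosing one of the $n+1$ components of the mixture. With probability $(1-1/N)^N\ge1/4$, the component $\delta_{v_i}$ is never chosen. Given this event, the law of the sample depends only on $i$ and $v_{-i}$. The same is then true of the law of the output, which we call $\mu_{i,v_{-i}}$.

Since $\mathrm{er}_{P_v}(h)\ge\frac1N\#\{i:h\text{ errs on }v_i\}$, we obtain
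$$\sum_v\pi(v)L_N(A,P_v)\ \ge\ \frac1{4N}\sum_i\sum_s\ \mathbf E_{h\sim\mu_{i,s}}\,\pi\{v:v_{-i}=s,\ h\text{ errs on }v_i\}.$$
Because $A$ is proper, each expectation is at least the corresponding minimum in Definition 2. ∎

Equip the distributions on $\mathcal Z$ with the total variation metric, which is complete. The map $P\mapsto L_N(A,P)$ is $(N+1)$-Lipschitz. The realizable distributions form a closed set, because $P\mapsto\inf_{h\in\mathcal H}\mathrm{er}_P(h)$ is $1$-Lipschitz.

**Proposition 1.** *Let $\psi_1,\psi_2,\dots:\mathbb N\to[0,\infty)$. Suppose that $\mathcal H$ has a block tree in which, for all integers $j\ge1$ and $q\ge2$, every node $w$ at a sufficiently large level satisfies*
$$\Delta(\pi_w)>\psi_j(qn_w).$$
*Then for every proper learner $A$ there is a realizable $P$ such that, for every $j$, some $N\ge j$ satisfies $L_N(A,P)>\psi_j(N)/(4N)$.*

*Proof.* Let $\mathcal P_0$ be the set of distributions supported on $\sigma_u$ for some node $u$, and let $\mathcal P$ be its closure. This is a nonempty complete metric space of realizable distributions. The set
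$$U_j=\{P\in\mathcal P:\ L_N(A,P)>\psi_j(N)/(4N)\text{ for some }N\ge j\}$$
is open in $\mathcal P$.

To see that it is dense, let $P$ be supported on $\sigma_u$ and let $q\ge\max(j,2)$. Choose a descendant $w$ of $u$ with $\Delta(\pi_w)>\psi_j(qn_w)$, and apply Lemma 4 to $\pi_w$. The resulting $P_v$ is supported on $\sigma_w\cup v$, so it lies in $\mathcal P_0$. It belongs to $U_j$ and is within distance $1/q$ of $P$. Since $q$ can be arbitrarily large, $U_j$ is dense. By the Baire category theorem, $\bigcap_jU_j\ne\emptyset$. ∎

### 3.4 Concluding the Proof

*Proof of Theorem 3.* Suppose that $\mathcal H$ has an infinite $\varphi$-Helly-Littlestone tree. At every level $t>jq$,
$$\Delta(\pi_w)>jq\,\varphi(n_w)\ge j\,\varphi(qn_w).$$
Apply Proposition 1 with $\psi_j=j\varphi$. For every proper $A$, it gives a realizable $P$ with $\sup_N N L_N(A,P)/\varphi(N)=\infty$.

Now suppose that there is no such tree. Apply Lemma 1, taking for $\mathcal B_t$ the blocks $\pi$, of any length $m$, with $\Delta(\pi)\ge t\varphi(m)$. Every block of length $n+1$ with all its tuples in $\mathcal C_j$ then has $\Delta(\pi)<t_j\varphi(n+1)$. Applying Lemma 3 for each $n$ gives a proper learner $A_j$ with
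$$L_n(A_j,P)\le\frac{t_j\varphi(n+1)+1}{n+1}\le(t_j+1)\frac{\varphi(n)}n$$
whenever $\mathrm{supp}(P)\in\mathcal C_j$. Lemma 2 combines these into one proper learner with rate $\varphi(n)/n$. ∎

Corollary 5 follows from Lemma 3 with $\mathcal D=\mathcal C$ and Lemma 4 with $q=1$.

## 4 Finitely Many Labels: The Proof of Theorem 2

In this section $\mathcal Y$ is finite. Then $\overline{\mathcal H}$ is compact in the product topology, so every consistent set is contained in the graph of some $f\in\overline{\mathcal H}$. For $F\subseteq\overline{\mathcal H}$, let $\mathcal C(F)$ be the family of subsets of graphs of members of $F$. If $F$ is compact, then $\mathcal C(F)$ is closed, by the finite intersection property.

Recall that the Natarajan dimension of $F$ is the largest $t$ such that $F$ realizes every tuple in some product of $t$ pairs $\{(x,y^0),(x,y^1)\}$ with $y^0\neq y^1$.

**Lemma 5.** *If $\mathcal H$ has no infinite multiclass Littlestone tree, then $\overline{\mathcal H}$ is countable. If $\mathcal H$ has no infinite NL tree, then $\overline{\mathcal H}$ is a countable union of compact classes of finite Natarajan dimension.*

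*Proof.* Apply Lemma 1 to the blocks that define the relevant tree. Let $F_j$ be the set of $f\in\overline{\mathcal H}$ whose graph belongs to $\mathcal C_j$. These sets cover $\overline{\mathcal H}$. They are compact, because failure to belong to $\mathcal C_j$ is witnessed by finitely many examples.

In the first case, two distinct members of $F_j$ would give a pair $\{(x,y^0),(x,y^1)\}$ with both of its one-element tuples in $\mathcal C_j$. Hence $|F_j|\le1$. In the second case, the same reasoning shows that $F_j$ has Natarajan dimension less than $t_j$. ∎

### 4.1 Exponential Rates

Assume the condition of the first case, and list $\overline{\mathcal H}=\{f_1,f_2,\dots\}$. On samples of size $n$, let $A_j$ draw from a distribution on $\mathcal H$ that disagrees with $f_j$ at each point with probability at most $e^{-n}$. Lemma 2, applied to the families $\mathcal C(\{f_j\})$, gives an exponential rate.

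The matching lower bound is the standard one. Since $|\mathcal H|>|\mathcal Y|$, two concepts $h_0,h_1$ agree at some $x$ and differ at some $x'$. Let $P_i$ be uniform on these two points, labeled by $h_i$. With probability $2^{-n}$ the sample contains only the point $x$. Hence $L_n(A,P_0)+L_n(A,P_1)\ge2^{-n-1}$, and one of the two curves is at least $2^{-n-2}$ infinitely often.

### 4.2 The Gap Between Exponential and Linear Rates

Assume that the condition of the first case fails, and let $A$ be proper. The blocks of a multiclass Littlestone tree have Helly density at least $1/2$. If such a tree exists, Proposition 1 with $\psi_j\equiv1/3$ gives a realizable $P$ with $L_N(A,P)>1/(12N)$ infinitely often.

Otherwise, some $f\in\overline{\mathcal H}$ is not approximable. So there is $\eta>0$ such that every distribution $\mu$ on $\mathcal H$ has a point $x$ with $\mu\{h:h(x)\ne f(x)\}>\eta$. Let $\mathcal P_f$ be the complete metric space of distributions supported on the graph of $f$. All of them are realizable.

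Given $P\in\mathcal P_f$ and $N\ge2$, let $\mu$ be the law of $A(S)$ for $S\sim P^N$. Choose $x$ as above and put
$$P'=\Big(1-\frac1N\Big)P+\frac1N\,\delta_{(x,f(x))}.$$
With probability at least $1/4$, a sample of size $N$ from $P'$ never uses the second component. Therefore $L_N(A,P')>\eta/(4N)$. It follows that, for each $j$, the open set
$$\{P\in\mathcal P_f:\ L_N(A,P)>\eta/(4N)\text{ for some }N\ge j\}$$
is dense in $\mathcal P_f$. The Baire category theorem gives a distribution in all of these sets.

### 4.3 Near-Linear Rates

We use the following classical bound [BCHL95, DSBS15]. Let $\mathcal Y$ be finite and let $F$ have finite Natarajan dimension. There is a constant $C_F$ such that every rule returning a member of $F$ that realizes the sample has expected error at most $C_F(1+\ln n)/n$, for every distribution labeled by a member of $F$.

Suppose that $\mathcal H$ has no infinite NL tree, and take the classes $F_j$ of Lemma 5. On a sample $S\in\mathcal C(F_j)$, let $A_j$ choose $\hat f\in F_j$ that realizes $S$. It then returns some $h\in\mathcal H$ that agrees with $\hat f$ at every point occurring in the first $\mathrm{ht}(S)$ elements of $\mathcal Z$. Such an $h$ exists because $\hat f\in\overline{\mathcal H}$, and it realizes $S$.

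By symmetry, a test example has index above $\mathrm{ht}(S)$ with probability at most $1/(n+1)$. So whenever $\mathrm{supp}(P)\in\mathcal C(F_j)$,
$$L_n(A_j,P)\le\mathbf E\big[\mathrm{er}_P(\hat f)\big]+\frac1{n+1}\le(C_{F_j}+1)\,\frac{1+\ln n}n.\tag{2}$$
Lemma 2 combines these learners into a deterministic ERM with the required rate.

### 4.4 Arbitrarily Slow Rates

A block at level $t$ of an NL tree has length $t$. Its Helly density is at least $t/2$, because every concept errs on at least one of the two members of each edge. Given $R(n)\to0$, put $\psi_j(N)=4NR(N)$. For fixed $q$ and large $t$ we have $t/2>4qtR(qt)$. Proposition 1 then gives $L_N(A,P)>R(N)$ infinitely often.

The three cases of Theorem 2 are exhaustive. They are mutually exclusive because their conclusions are. This completes the proof. ∎

**Example 1.** On $\mathbb N$, consider the singletons $\mathbf 1\{x=t\}$ and the thresholds $\mathbf 1\{x\ge t\}$, for $t\in\mathbb N$. In both cases the closure adds only the zero function, and there is no infinite Littlestone tree. Uniform mixtures of singletons approximate the zero function, so the optimal proper rate for singletons is $e^{-n}$. A random threshold equals $1$ at $x$ with probability tending to one as $x\to\infty$, so thresholds do not approximate it. Their optimal proper rate is $1/n$: the upper bound is the first inequality of (2), with one-element classes $F_j$.

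## 5 A Continuum of Rates: The Proofs of Theorems 1 and 4

### 5.1 Path Classes

Fix integers $M_j\ge2$ and $b_j\ge1$ for $j\geq 1$. Let $\mathbb T$ be the rooted tree in which every internal node of depth $j-1$ has $M_j$ internal children and $b_j$ leaf children. The root is internal and has depth $0$. A *path* starts at the root and moves downward. We associate a function $g_c$ with each path $c$, in one of two ways.

- **Binary version.** The domain is the set of nodes, and $g_c$ is the indicator of $c$.
- **Multiclass version.** Here $M_j=2^{m_j}$, and the internal children of an internal node $u$ of depth $j-1$ are indexed by $a\in\{0,1\}^{m_j}$. On nodes, $g_c$ is again the indicator of $c$. We add points $(u,r,\beta)$ for $r\le m_j$ and $\beta\in\{0,1\}$, and we use the nodes as additional labels. If $c$ passes through the internal child $w$ of $u$ with index $a$, then $g_c(u,r,a_r)=w$ for all $r$. At all other added points, $g_c$ is $0$.

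Let $\mathcal H=\{g_c:c\text{ is a maximal path}\}$. For a node $w$, write $g_w$ for the function of the path that ends at $w$. We say that an example $(w,1)$, or an example with label $w$, *names* the node $w$. In both versions the following holds.

> **(★)** If $w$ lies on $c$, then among the examples in the graph of $g_c$, the function $g_w$ errs exactly on those that name a node strictly below $w$.

The tree is locally finite, and each value $g_c(x)$ depends on a bounded initial part of $c$. Hence both $\mathcal H$ and its subclass $F$ of infinite paths are compact in the product topology. In particular, every consistent set is contained in the graph of a concept, and $\mathcal C(F)$, defined as in Section 4, is a closed family.

Let $w^*$ be the deepest node named in the sample, or the root if no node is named. By (★), $g_{w^*}$ errs on a test example only if that example names a deeper node than every training example. By symmetry,
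$$\mathbf E\big[\mathrm{er}_P(g_{w^*})\big]\le\frac1{n+1}\tag{3}$$
for every realizable $P$. This learner is improper, since $g_w\notin\mathcal H$ for internal $w$.

**Lemma 6.** *Let $\varphi$ be a gauge, and let $N_1<N_2<\cdots$ satisfy*
$$\varphi(N_{j+1})\ge2\varphi(N_j),\qquad\ln M_j\le2\varphi(N_j),\qquad b_j\ge\frac{N_j}{2\varphi(N_j)}.$$
*Then, in either version, $\mathcal H$ is properly learnable at rate $\varphi(n)/n$.*

*Proof.* The set $\mathcal H\setminus F$ is countable, and a single concept is learned by outputting it. By Lemma 2, it is enough to treat distributions labeled by $g_c$ for an infinite path $c$.

Let $J$ be the largest $j$ with $N_j\le n$, or $0$ if there is none. The learner selects an internal node $w$ as follows.

- If $w^*$ has depth at least $J$, it takes $w=w^*$.
- Otherwise it takes any internal node $w$ of depth $J$ such that $g_w$ realizes the sample. By (★), the node $w^\circ$ of $c$ at depth $J$ is one such node.

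It outputs $g_z$ for a uniformly random leaf child $z$ of $w$.

In the second case, $\mathrm{er}_P(g_{w^\circ})\le\mathrm{er}_P(g_{w^*})$ by (★), and $g_w$ agrees with $g_{w^\circ}$ on the sample. The number of internal nodes of depth $J$ is $\Gamma=\prod_{j\le J}M_j$, and
$$\ln\Gamma\le2\sum_{j\le J}\varphi(N_j)\le4\varphi(n).$$
The probability that the function of one of these nodes agrees with $g_{w^\circ}$ on the sample, while differing from it on a set of mass above $\varepsilon$, is at most $\min\{1,\Gamma e^{-\varepsilon n}\}$. Integrating over $\varepsilon$ and combining the two cases with (3) gives
$$\mathbf E\big[\mathrm{er}_P(g_w)\big]\le\frac1{n+1}+\frac{4\varphi(n)+1}n.$$

Finally, $g_z$ differs from $g_w$ only at the point $z$. This leaf has some depth $j>J$, so $N_j>n$. Given $w$, its expected mass is at most
$$\frac1{b_j}\le\frac{2\varphi(N_j)}{N_j}\le\frac{2\varphi(n)}n.$$
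The total expected error is at most $8\varphi(n)/n$. ∎

Both lower bounds use the same construction of a block tree. Suppose that, for each internal node $u$ of depth $j-1$ and each internal child $a$ of $u$, we are given a finitely supported rational distribution $Q_a$. Suppose that every concept through $a$ realizes the support of $Q_a$. Fix lengths $n_j$. Let $\pi^u$ be the block obtained by drawing $a$ uniformly and then drawing $v\sim Q_a^{n_j}$.

Start the block tree with the block of the root of $\mathbb T$. Below a tuple $v$ of $\pi^u$, place $\pi^a$ for some internal child $a$ of $u$ with $Q_a^{n_j}(v)>0$. Every concept through $a$ realizes all the examples chosen so far. We therefore obtain a block tree whose blocks at level $j$ have length $n_j$.

### 5.2 Binary Classes: The Proof of Theorem 1

**Parameters.** For each $j$ there are arbitrarily large $N$ with $\varphi(jN)\le2\varphi(N)$. Otherwise $\varphi(j^iN)\ge2^i$ for some $N$ and all $i$, contrary to $\varphi(n)\le1+\ln n$. Since $\varphi$ is unbounded, we can choose increasing $N_j$ with
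$$\varphi(N_1)\ge2,\qquad\varphi(N_{j+1})\ge2\varphi(N_j),\qquad\varphi(jN_j)\le2\varphi(N_j).$$
Put
$$m_j=\lfloor\varphi(N_j)/2\rfloor,\quad M_j=4^{m_j}+1,\quad\ell_j=\lfloor N_j/m_j\rfloor,\quad b_j=\ell_j-M_j,\quad n_j=m_j\ell_j .$$
We have $M_j\le2N_j^{\ln2}+1$, so by taking each $N_j$ large we may also assume $\ell_j\ge2M_j$. Then
$$b_j\ge\frac{\ell_j}2\ge\frac{N_j}{4m_j}\ge\frac{N_j}{2\varphi(N_j)},\qquad\ln M_j\le m_j\ln5\le\varphi(N_j).$$
By Lemma 6, the binary path class is properly learnable at rate $\varphi(n)/n$.

**Dimension and improper rate.** No path contains two incomparable nodes, and no path contains a node without its ancestors. So the VC dimension is one. The class is uncountable, and therefore has an infinite Littlestone tree by Lemma 5. Such a class is not learnable faster than $1/n$ [BHM+21]. Together with (3), this shows that its optimal rate is $1/n$.

**Lower bound.** Fix an internal node $u$ of depth $j-1$, and drop the index $j$ from the parameters. The set
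$$K=\{(u,1)\}\cup\{(w,0):w\text{ is a child of }u\}$$
has $\ell+1$ elements, and every concept errs on at least one of them. For an internal child $a$, let $Q_a$ be uniform on $K\setminus\{(a,0)\}$.

Fix a coordinate $i$. Let $U$ be the set of internal children of $u$ that do not occur in $v_{-i}$. Given $v_{-i}$, the child $a$ is uniform on $U$. If $|U|\ge2$, then every element of $K$ has conditional probability at least $1/(2\ell)$ of being $v_i$. Summing over $i$ gives
$$\Delta(\pi^u)\ge\frac n{2\ell}\,\Pr[|U|\ge2]=\frac m2\,\Pr[|U|\ge2].$$

Condition on $a$ and let $W=|U|-1$. Each of the other $4^m$ internal children is absent with probability $p=(1-1/\ell)^{n-1}\ge4^{-m}$. Any two of them are both absent with probability $(1-2/\ell)^{n-1}\le p^2$. Hence $\mathbf EW\ge1$ and $\mathbf EW^2\le\mathbf EW+(\mathbf EW)^2$. By the Cauchy-Schwarz inequality, $\Pr[W\ge1]\ge(\mathbf EW)^2/\mathbf EW^2\ge1/2$.

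For $j\ge q$ we have $qn_j\le jN_j$, and so
$$\Delta(\pi^u)\ge\frac{m_j}4>\frac{\varphi(N_j)}{16}\ge\frac{\varphi(qn_j)}{32}.$$
Apply Proposition 1 with all of its functions equal to $\varphi/32$. For every proper learner $A$, some realizable $P$ satisfies $L_N(A,P)>\varphi(N)/(128N)$ infinitely often. ∎

**Remark 1** (Deterministic learners). The learner above can be derandomized. Run it on the first half of the sample, and let it choose among only the first $2^s$ leaves, where $s=\lfloor\log_2\min(b_j,n)\rfloor$. This changes the bound by a constant factor. Extract fair bits from the second half by von Neumann's method, recording the order of each disjoint pair of unequal examples. If fewer than $\log_2n$ bits result, return any concept that realizes the sample. This event has exponentially small probability unless $P$ is a point mass, in which case the error is zero.

### 5.3 Infinitely Many Labels: The Proof of Theorem 4

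We use the multiclass version, with $n_j=m_j(b_j+2)$. The improper bound is (3). Fix an internal node $u$ of depth $j-1$ and drop the index $j$. Let $Q_a$ give mass $m/n$ to $(u,1)$ and to each of the $b$ examples $(z,0)$, where $z$ is a leaf child of $u$. Let it give mass $1/n$ to each of the $m$ examples $((u,r,1-a_r),0)$.

Fix a coordinate $i$. Let $I$ be the set of $r\le m$ such that neither $(u,r,0)$ nor $(u,r,1)$ occurs in $v_{-i}$. Given $v_{-i}$, each bit $a_r$ with $r\in I$ is uniform. There are two kinds of concepts.

- A concept that avoids $u$, or ends at a leaf child of $u$, errs on $v_i$ with conditional probability at least $m/n$.
- A concept through the internal child with index $a'$ errs on every example $((u,r,a'_r),0)$. For $r\in I$, this example has conditional probability $1/(2n)$ of being $v_i$.

So every concept errs on $v_i$ with conditional probability at least $|I|/(2n)$. Since $\mathbf E|I|=m(1-1/n)^{n-1}\ge m/4$, we get
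$$\Delta(\pi^u)\ge m_j/8.\tag{4}$$

Given $\varphi$, choose increasing $N_j$ with $\varphi(N_{j+1})\ge2\varphi(N_j)$. Put $m_j=\lceil\varphi(N_j)\rceil$ and $b_j=\lceil N_j/m_j\rceil$. Lemma 6 gives the proper rate $\varphi(n)/n$. For large $j$ we have $n_j\le N_j+3m_j\le4N_j$. If $\psi=o(\varphi)$ is a gauge and $k,q$ are fixed, then for large $j$,
$$k\,\psi(qn_j)\le4kq\,\psi(N_j)<\varphi(N_j)/8\le\Delta(\pi^u).$$
Proposition 1 with $\psi_k=k\psi$ rules out the rate $\psi(n)/n$.

For the second class, take $m_j=j$ and $b_j=1$. Then $n_j=3j$, and (4) gives $\Delta(\pi^u)\ge n_j/24$. As in Section 4.4, Proposition 1 shows that proper learning requires arbitrarily slow rates. ∎

## A Assumption on the Cardinality of the Domain

We show that Theorem 3 fails on $\mathcal X=[0,1]$, with countably many labels and measurable learners. The example adapts the problem of [BHM+19], as is done in [ADD+25]. For each finite nonempty $B\subseteq[0,1]$, let $h_B$ equal $0$ on $B$ and $|B|$ elsewhere.

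This class has no block tree in which all densities are positive. Observe first that a block has density zero if one concept realizes all of its examples. So the root block of such a tree has a tuple with a nonzero label $m$, and following that tuple fixes $|B|=m$. At each later node, some tuple must contain a new point labeled $0$. Otherwise, padding the known zeros with unused points would give one concept that realizes the whole block. Following such tuples $m+1$ times gives a path that no concept realizes. In particular, there is no infinite $\varphi$-Helly-Littlestone tree for any $\varphi$.

Nevertheless, proper learning requires arbitrarily slow rates. Place masses $p_1,p_2,\dots$ at independent uniform points of $[0,1]$, all labeled $0$. The resulting distribution is realizable. A measurable proper learner returns a finite set $B$, which almost surely contains none of the atoms missing from the sample. Hence, for almost every placement of the atoms,
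$$L_n(A,P)\ge\sum_ip_i(1-p_i)^n\qquad\text{for all }n.$$
Given $R(n)\to0$, choose increasing $N_j$ with $R(N_j)\le2^{-j-1}$. For each $j\geq 1$, spread mass $2^{-j}$ evenly over $N_j$ atoms. Then $L_{N_j}(A,P)\ge2^{-j}(1-2^{-j})\ge R(N_j)$ for every $j$.
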